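\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbf r}
\newcommand{\w}{\boldsymbol\omega}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\K}{\mathsf K}
\newcommand{\hK}{\hat{\mathsf K}}
\newcommand{\Rs}{\mathsf R_s}
\newcommand{\hRs}{\hat{\mathsf R}_s}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\He}{\mathbf{He}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Spike--Label Correlation Decides\\ Whether the Hermite Eigenstructure Ansatz Holds\\ for Kernels under Anisotropic Covariance}
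\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test error of kernel ridge regression is predicted from the eigenvalues and eigenfunctions of the kernel, which are rarely known for anisotropic inputs. The \emph{Hermite eigenstructure ansatz} proposes that, for Gaussian inputs of high effective dimension, they are products of principal variances and Hermite polynomials of principal components. Existing proofs let the kernel degenerate. We decide the ansatz for a fixed kernel and arbitrary covariances $\Sig$ of diverging effective rank. For dot-product kernels it holds for all targets, at all polynomial scales. For Gaussian, random feature and ReLU tangent kernels it holds for all multi-index targets. For the Laplace kernel, and every other non-Gaussian radial kernel, it holds for all multi-index targets \emph{if and only if} $\|\Sig\|=o(\|\Sig\|_F)$. The failure is caused by correlation between the label and an isolated principal component, and it sets in at spike size $\sqrt n$ in dimension $n$. We give a corrected ansatz that is exact for the Laplace kernel on both sides of this boundary. These results yield exact asymptotic learning curves under general covariance, far beyond the linear and quadratic sample-size regimes.
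\end{abstract}

\section{Introduction}
\label{sec:intro}

Kernel ridge regression (KRR) is the infinite-width limit of random feature regression and a standard model of wide neural networks. Its learning curve can be predicted once the kernel has been diagonalized with respect to the input distribution. On the sphere and the hypercube, symmetry does this for us. For anisotropic inputs there is in general no closed form, even when the inputs are Gaussian.

Karkada, Turnbull, Liu and Simon~\cite{karkada} proposed an explicit approximate diagonalization, the Hermite eigenstructure ansatz, and found that it predicts learning curves on image data. Rizzi, Wortsman and Loureiro~\cite[Conjecture~1]{rizzi} conjecture a version of it and base their analysis of single-index targets on it. Whether it becomes exact for a fixed kernel in high dimension has been open. Our answer is the following.
\begin{quote}
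\emph{For multi-index targets the ansatz is asymptotically exact, unless the label is correlated with an \textbf{isolated principal component}. In that case it remains exact for dot-product, Gaussian and random feature kernels, and it fails at leading order for the Laplace kernel.}
\end{quote}

\paragraph{Kernel regression with anisotropic inputs}
Let $\x\sim\mathcal N(0,\Sig)$ in $\R^n$ with $\Tr\Sig=1$, let $y=f(\x)+\varepsilon$, and let $K$ be a rotation-invariant kernel. From $m$ independent samples, KRR forms
\begin{equation}
\hat f(\x)=\sum_{i=1}^m a_iK(\x_i,\x),\qquad \mathbf a=(\mathbf K+\lambda\mathbf I)^{-1}\mathbf y,\qquad \mathbf K=[K(\x_i,\x_j)]_{i,j\le m}.
\end{equation}
The learning curve is $\G:=\E(y-\hat f(\x))^2$, averaged over the training set and a fresh sample. We work in an eigenbasis of $\Sig$, so that $\Sig=\diag(v_1,\dots,v_n)$ with $v_1\ge\dots\ge v_n>0$, and we put $\z=\Sig^{-1/2}\x$.

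\paragraph{Why Hermite polynomials are expected}
The inputs concentrate near the unit sphere. There the kernel has an expansion $\sum_\ell c_\ell(\x^T\x')^\ell/\ell!=\sum_\nu c_{|\nu|}\bv^\nu\z^\nu\z'^\nu/\nu!$ over multi-indices $\nu$. The ansatz replaces each monomial by the Hermite polynomial with the same leading term. It thus predicts the eigenpairs
\begin{equation}
\label{eq:ansatz}
\lambda_\nu=c_{|\nu|}\prod_k v_k^{\nu_k},\qquad h_\nu(\x)=\prod_k\frac{\mathrm{He}_{\nu_k}(z_k)}{\sqrt{\nu_k!}} .
\end{equation}
A mode is learned when $m\lambda_\nu\gtrsim1$, so very small eigenvalues matter. A proof must therefore control \emph{relative} errors, in a spectrum that has many scales and need not have gaps.

\paragraph{Isolated components and input--label correlation}
A \emph{multi-index target} is $f(\x)=\sigma_*(\boldsymbol\Xi^T\z)$, where $\boldsymbol\Xi\in\R^{n\times R}$ has orthonormal columns, and $R$ and $\sigma_*\in L^2(\mathcal N(0,\mathbf I_R))$ are fixed. Define
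\begin{equation}
\label{eq:eta}
\alpha_k:=\|\boldsymbol\Xi^T\mathbf e_k\|,\qquad N_k:=\sum_{i=1}^n\min\Big\{1,\frac{v_i^2}{v_k^2}\Big\},\qquad \eta:=\max_k\frac{\alpha_k}{\sqrt{N_k}} .
\end{equation}
Here $\alpha_k$ is the correlation between the $k$-th principal component and the indices of the label. The number $N_k$ counts the components that compete with the $k$-th one, and we call a component isolated if $N_k$ stays bounded.

\paragraph{The transition and where it comes from}
A related mechanism appears in the work of Demir and Do\u gan~\cite{demir}, who study random features with one covariance spike and $m\asymp n$. They expand the cross-covariance between features and label in Hermite polynomials. The term of order $p$ is the $p$-th power of a correlation that the spike amplifies, so the data select which orders survive. We compute this cross-covariance for a general kernel and covariance, with relative error, and use it to diagonalize the kernel. The amplified term gives exactly \eqref{eq:ansatz}. There is also a second kind of term, because $z_k^2$ enters the features through $\|\x\|^2$. If many components compete with $z_k$, this term can be cancelled at no cost. If $z_k$ is isolated, it changes the eigenvalue by a constant factor.

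\paragraph{Contributions}
\begin{enumerate}
\item \textbf{A proof of the ansatz.} Theorem~\ref{thm:hermite} proves \eqref{eq:ansatz} with explicit error bounds. It places no condition on the shape of the spectrum beyond $\|\Sig\|\to0$ and, for general kernels, $\eta\to0$.
\item \textbf{Its boundary and its correction.} Theorem~\ref{thm:radial} and Corollary~\ref{cor:iff} show that the ansatz can fail in arbitrarily high effective dimension. They locate the boundary and give the operator that replaces it.
\item \textbf{Learning curves under general covariance.} Theorem~\ref{thm:curve} and Corollary~\ref{cor:curve} give $\G$ up to $o(1)$ from $\Sig$, the Taylor coefficients of $K$ and the Hermite coefficients of $f$.
\end{enumerate}

\section{Related Work}

\paragraph{The Hermite ansatz}
The Gaussian kernel is exactly diagonalizable under a Gaussian measure~\cite{zhu98}. In~\cite{karkada} the ansatz is proved for a Gaussian kernel of diverging width, and for dot-product kernels with $c_{\ell+1}/c_\ell\to0$. For Laplace and ReLU kernels it is supported by experiments, and high effective dimension is proposed as the relevant condition. For polynomial dot-product kernels, \cite{wortsman} obtains the eigenvalues up to constant factors, and the use of the Hermite basis in the risk is left as a conjecture in~\cite{rizzi}. The triangular change from monomials to orthogonal polynomials, which we use in Lemma~\ref{lem:primal}, appears in~\cite{liang,karkada,wortsman}.

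\paragraph{Exact learning curves}
The formula that turns eigenpairs into a test error is classical; see~\cite{canatar} and, for proofs under concentration hypotheses, \cite{cheng,misiakiewicz}. It is explicit at all polynomial sample sizes for spherical inputs~\cite{ghorbani21,xiao}. Under general covariance, exact asymptotics were known for $m\asymp n$~\cite{elkaroui,bartlett} and $m\asymp n^2$~\cite{pandit}, in both cases with $v_1=\cO(1/n)$. We claim no novelty for the formula itself. Our derivation is a leave-one-out argument based on concentration of quadratic forms, as in~\cite{louart,demir}.

\paragraph{Spikes and polynomial barriers}
For spiked inputs, \cite{ghorbani20,ba} determine which degrees a kernel learns away from the critical scalings. For general covariance and $m\asymp v_1^{-q}$, KRR cannot improve on the best polynomial of degree about $2q$~\cite{donhauser}, and this was reduced to about $4q/3$ for Gaussian inputs~\cite{kaushik}. Remark~\ref{rem:barrier} gives the sharp degree $\lfloor q\rfloor$ in our setting.

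\paragraph{Norm fluctuations and flat limits}
Low-rank terms caused by $\|\x\|^2$ occur in the linearization of distance kernels~\cite{elkaroui}. Schur complements of Taylor coefficients, like our constant $b$ below, govern the flat limit of kernel matrices in fixed dimension~\cite{barthelme}. We find when such terms survive for a fixed kernel in high dimension.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notations}
The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector or tensor, the $L^2$ norm of a function of $\x$, and the spectral norm of $\Sig$ or of an operator. We write $\rho=\|\x\|^2$, $\rho'=\|\x'\|^2$ and
\[
\delta:=\|\Sig\|_F,\qquad\text{so that}\qquad v_1\le\delta\le\sqrt{v_1}.
\]
Constants $C,c>0$ depend only on the kernel and on other quantities that are held fixed. They never depend on $n$, $m$ or $\Sig$. All bounds are asserted for small enough $v_1$.

Let $\K$ be the integral operator of $K$ on $L^2$. Let $\hK$ be the operator with the eigenpairs \eqref{eq:ansatz} for $|\nu|\le L$, where we set $\lambda_\nu=0$ for $|\nu|>L$. A cutoff is needed because $c_\ell$ can grow factorially, and any $L\to\infty$ with $L\delta\to0$ will do. We compare the two operators through
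\[
\Rs:=(I+s\K)^{-1},\qquad \hRs:=(I+s\hK)^{-1},\qquad \D(f):=\sup_{s>0}\|\Rs f-\hRs f\|\le\|f\| .
\]
We say that \emph{the ansatz holds for $f$} if $\D(f)\to0$. The functions $t\mapsto(1+at)^{-1}$, $a\ge0$, span a dense subspace of $C[0,\infty]$. Hence $\D(f)\to0$ implies $\sup_s\|\varphi(s\K)f-\varphi(s\hK)f\|\to0$ for all $\varphi\in C[0,\infty]$. In particular, at every scale the squared coefficients of $f$ are spread over the true eigenvalues as \eqref{eq:ansatz} predicts.

\paragraph{Suppositions}
\begin{enumerate}[label=S.\arabic* ---,leftmargin=4em]
\item $\x\sim\mathcal N(0,\Sig)$ with $\Tr\Sig=1$ and $v_1=\|\Sig\|\to0$.
\item $K(\x,\x')=\sum_{\ell\ge0}\langle A_\ell(\rho),A_\ell(\rho')\rangle(\x^T\x')^\ell$ for fixed smooth maps $A_\ell$ from $(0,\infty)$ to a separable Hilbert space. The diagonal $K(\x,\x)$ is continuous in $\rho$ and at most $Ce^{C\rho}$. Thus $c_\ell=\ell!\,\|A_\ell(1)\|^2$.
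\item For each $j\ge0$, $\rho^{\ell/2}\|A_\ell^{(j)}(\rho)\|\le C_j(1+\ell)^{C_j}$ for all $\ell$ and all $\rho\in[1/2,2]$.
\item If $c_p=0$, then among the $\ell$ of the same parity as $p$, the map $A_\ell$ is zero for $\ell\ge p$ and constant for $\ell<p$.
\item The noise $\varepsilon$ is independent of $\x$, with mean zero and variance $\tau^2$, and $\E y^4\le C$.
\item The ridge $\lambda>0$ is fixed, $m\to\infty$, and $v_1\log m\to0$.
\end{enumerate}
We call $K$ a \emph{dot-product} kernel if every $A_\ell$ is constant, and \emph{separable} if every $A_\ell$ can be taken scalar-valued. Dot-product kernels are separable. We call $K$ \emph{generic} if, for each $\ell$, the vectors $A_\ell^{(j)}(1)$, $j\ge0$, are linearly independent.

\paragraph{Discussion of Assumptions}
S.1 says that the effective rank $\Tr\Sig/\|\Sig\|$ diverges, and it cannot be dropped. Indeed, a dot-product kernel has $\langle1,\K1\rangle\ge c_0+c_2\delta^2/2$, whereas \eqref{eq:ansatz} predicts $c_0$. S.4 is vacuous if all $c_\ell$ are positive. S.5 and S.6 are used only for learning curves, and S.6 allows any sample size that is subexponential in the effective rank. S.2 and S.3 do not require smoothness at $\x=\x'$, and they cover the following families.
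\begin{itemize}[leftmargin=2em]
\item \emph{Dot-product kernels} of at most exponential growth, for which $c_\ell\le C^{\ell+1}$.
\item \emph{Random feature kernels} $\E_{\mathbf w\sim\mathcal N(0,\mathbf I)}[\sigma(\mathbf w^T\x)\sigma(\mathbf w^T\x')]$, with $\sigma$ of polynomial growth. They are separable, with $A_\ell(\rho)=(\ell!\rho^\ell)^{-1/2}\E[\sigma(\sqrt\rho z)\mathrm{He}_\ell(z)]$. The heat equation gives $A_\ell'=\frac12\sqrt{(\ell+1)(\ell+2)}A_{\ell+2}$, and hence S.3. S.4 holds, for example, for ReLU and erf.
\item \emph{Tangent kernels of bias-free ReLU networks.} By homogeneity $A_\ell(\rho)=\sqrt{c_\ell/\ell!}\,\rho^{(1-\ell)/2}$, so they are separable.
\item \emph{Radial kernels} $\Psi(\|\x-\x'\|^2)$ that are continuous, nonconstant and positive definite in every dimension. By Schoenberg's theorem~\cite{schoenberg}, $\Psi(q)=\int_{[0,\infty)}e^{-tq}\,d\pi(t)$ for a finite measure $\pi$. Take $A_\ell(\rho)=e^{-t\rho}\sqrt{(2t)^\ell/\ell!}\in L^2(\pi)$. Then $c_\ell>0$ and $\rho^\ell\|A_\ell^{(j)}(\rho)\|^2\le\Psi(0)(2\rho)^{-2j}(\ell+2j)!/\ell!$. The Gaussian kernel is separable. If $\pi$ has infinite support, as it does for Laplace and Mat\'ern kernels, then $K$ is generic.
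\end{itemize}

\section{Main Results}

Section~\ref{sec:curve} reduces the learning curve to the vector $\Rs f$. Section~\ref{sec:hermite} compares this vector with its Hermite counterpart. Sections~\ref{sec:good} and~\ref{sec:bad} describe the two sides of the boundary.

\subsection{Universality of the Learning Curve}
\label{sec:curve}

Define $\kappa>0$, $s$ and $\Upsilon$ from the explicit eigenvalues \eqref{eq:ansatz} by
\begin{equation}
\label{eq:fixed}
\kappa=\lambda+\sum_\nu\frac{\kappa\lambda_\nu}{\kappa+m\lambda_\nu},\qquad s=\frac m\kappa,\qquad \Upsilon=\sum_\nu\frac{m\lambda_\nu^2}{(\kappa+m\lambda_\nu)^2}.
\end{equation}

\begin{theorem}
\label{thm:curve}
Under S.1--S.6, $\kappa$ and $1-\Upsilon$ are bounded above and away from zero, and
\begin{equation}
\label{eq:curve}
\G=\frac{\|\Rs f\|^2+\tau^2}{1-\Upsilon}+o(1).
\end{equation}
\end{theorem}
\begin{proof}
The feature map is uniformly continuous near the unit sphere, so its bounded quadratic forms concentrate. Leaving out one sample then gives the optimal value of the ridge objective, and its derivative in $\lambda$ gives $\G$. The complete argument is in Appendix~\ref{app:curve}.
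\end{proof}

So the ansatz always gives the right values of $\kappa$ and $\Upsilon$, and it can err only through the target. We write $\hat\G:=(\|\hRs f\|^2+\tau^2)/(1-\Upsilon)$ for its prediction, in which $\|\hRs f\|^2=\sum_\nu\langle f,h_\nu\rangle^2(1+s\lambda_\nu)^{-2}$.

\subsection{Equivalent Hermite Model and the Role of $\eta$}
\label{sec:hermite}

\begin{theorem}
\label{thm:hermite}
Assume S.1--S.4 and fix an integer $D\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $K$ is a dot-product kernel, then for all $0<s\le\delta^{-D}$,
\begin{equation}
\label{eq:loewner}
(1-C\sqrt\delta)(I+s\hK)\preceq I+s\K\preceq(1+C\sqrt\delta)(I+s\hK).
\end{equation}
\item If $K$ is separable, then $\D(h_\nu)\le C\delta^{1/4}$ for all $|\nu|\le D$, and the ansatz holds for every multi-index target.
\item For every $K$ and all $|\nu|\le D$,
\[
\D(h_\nu)\le C\Big(\delta^{1/4}+\max_{k:\,\nu_k\ge2}N_k^{-1/4}\Big),
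\]
where an empty maximum is zero. The ansatz holds for every multi-index target with $\eta\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a function $r$, the number $\langle r,\K r\rangle$ is the squared norm of its cross-covariance with the features. Appendix~\ref{app:cross} computes this cross-covariance, and (i) follows. For (ii) and (iii) we construct two functions close to $h_\nu$. One has squared kernel norm at most about $1/\lambda_\nu$. The other has squared cross-covariance about $\lambda_\nu$, because it is adjusted to cancel the terms that come from $\|\x\|^2$. By convex duality, the two functions determine $\Rs h_\nu$ for all $s$. The complete argument is in Appendix~\ref{app:hermite}.
\end{proof}

\paragraph{Interpretation: relative accuracy}
By the min--max principle, (i) shows that the $j$-th largest eigenvalues of $\K$ and $\hK$ have ratio $1+\cO(\sqrt\delta)$ whenever the latter is at least $\delta^D$. The bounds in (ii) and (iii) hold however small $\lambda_\nu$ is. By (iii), a mode of bounded degree can violate the ansatz only if it has degree at least two in an isolated component. The parameter $\eta$ controls how much of the label lies on such modes.

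\subsection{The Hermite Side of the Boundary}
\label{sec:good}

Since $s\asymp m$, Theorems~\ref{thm:curve} and~\ref{thm:hermite} combine as follows.

\begin{corollary}
\label{cor:curve}
Under S.1--S.6, $\G=\hat\G+o(1)$ in each of these cases:
\begin{enumerate}[label=(\roman*)]
\item $K$ is a dot-product kernel, $m\le v_1^{-C}$, and $f$ is arbitrary;
\item $K$ is separable and $f$ is a multi-index target;
\item $K$ is arbitrary and $f$ is a multi-index target with $\eta\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}
\label{rem:barrier}
Let $K$ be a dot-product kernel, let $m\asymp v_1^{-q}$, and put $p=\lfloor q\rfloor$. Then $s\lambda_\nu\to0$ uniformly over $|\nu|>p$. Hence $\G\ge\tau^2+\|f_{>p}\|^2-o(1)$, where $f_{>p}$ is the part of $f$ of Hermite degree above $p$. This degree is sharp for every covariance: if $q\notin\mathbb Z$ and $c_p>0$, the noiseless target $h_{p\mathbf e_1}$ has $\G\to0$.
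\end{remark}

\subsection{The Other Side: A Corrected Ansatz}
\label{sec:bad}

The ansatz evaluates each $A_\ell$ at $\rho=1$. The correction is to evaluate it at $1+\|\bu\|^2$ before expanding in $\bu$. Let $\mathsf W$ be the operator that vanishes on Hermite degrees above $D$ and otherwise has the entries
\begin{equation}
\label{eq:W}
\langle h_\nu,\mathsf Wh_\mu\rangle:=\sqrt{\frac{\bv^\nu\bv^\mu}{\nu!\,\mu!}}\;\partial_\bu^\nu\partial_{\bu'}^\mu\sum_{\ell\le D}\big\langle A_\ell(1+\|\bu\|^2),A_\ell(1+\|\bu'\|^2)\big\rangle(\bu^T\bu')^\ell\Big|_{\bu=\bu'=0}.
\end{equation}
For a radial kernel, the sum may be replaced by $\Psi(2+\|\bu-\bu'\|^2)$. The first effect of the correction appears on the functions $q_k:=(z_k^2-1)/\sqrt2$. Let $A_\perp$ be the component of $A_0'(1)$ orthogonal to $A_0(1)$. On the span of the $q_k$, define
\[
\mathsf M:=c_2\diag(v_1^2,\dots,v_n^2)+b\,\bv\bv^T,\qquad b:=2\|A_\perp\|^2 .
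\]
The ansatz keeps only the diagonal term.

\begin{theorem}
\label{thm:radial}
Assume S.1--S.4.
\begin{enumerate}[label=(\roman*)]
\item If $K$ is generic, then \eqref{eq:loewner} holds for all $0<s\le\delta^{-D}$ with $\mathsf W$ in place of $\hK$.
\item If $b>0$, then $\|\Rs f-(I+s\mathsf M)^{-1}f\|\le C\delta^{1/4}\|f\|$ for all $0<s\le\delta^{-3}$ and all $f$ in the span of the $q_k$.
\item If $b>0$ and $f$ is a single-index target ($R=1$) with $\tilde\mu_2:=\E[\sigma_*(z)\mathrm{He}_2(z)]\ne0$, then
\[
\D(f)\ge c\,\underline\eta^{\,2}-o(1),\qquad\text{where}\quad \underline\eta:=\max_k\frac{\alpha_kv_k}{\delta}\le\eta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The quadratic form of $\mathsf W$ is the squared norm of the main term of the cross-covariance. For a generic kernel it dominates the error term, which gives (i). Part (ii) uses duality again, and (iii) follows from (ii) by the Sherman--Morrison formula. The complete argument is in Appendix~\ref{app:radial}.
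\end{proof}

Together, (i) and Theorem~\ref{thm:curve} give the learning curve of a generic kernel for every target and every polynomial sample size. One replaces $\Rs$ by $(I+s\mathsf W)^{-1}$, with $D$ large enough. The boundary of the original ansatz is as follows.

\begin{corollary}
\label{cor:iff}
Assume S.1--S.4 and $b>0$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\|\Sig\|/\|\Sig\|_F\to0$;
\item the ansatz holds for every multi-index target;
\item $\G=\hat\G+o(1)$ for every multi-index target, whenever S.5 and S.6 hold.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $N_k\ge N_1=\delta^2/v_1^2$, (a) gives $\eta\to0$, and hence (b) and (c). Now suppose that $v_1\ge c\delta$ along a subsequence, and take $f=q_1$. Theorem~\ref{thm:radial}(iii) rules out (b). Take $m=\lceil\epsilon\delta^{-2}\rceil$, which satisfies S.6. Then $s\asymp\epsilon\delta^{-2}$ and $\|s\mathsf M\|=\cO(\epsilon)$. Theorem~\ref{thm:curve} and Theorem~\ref{thm:radial}(ii) give
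\[
(1-\Upsilon)(\hat\G-\G)=2sb\,v_1^2+\cO(\epsilon^2)+o(1).
\]
For small fixed $\epsilon$ this stays away from zero, which rules out (c).
\end{proof}

\begin{remark}
The restriction to multi-index targets in Theorem~\ref{thm:hermite}(ii)--(iii) is needed. Take $\Sig=\mathbf I/n$ and $f=(\rho-1)/(\sqrt2\delta)$. If $b>0$, then $f$ has $\mathsf M$-eigenvalue about $b/n$, whereas the ansatz gives $c_2/n^2$. For a bias-free ReLU kernel, the range of $\K$ consists of functions $\sqrt\rho\,g(\x/\|\x\|)$. Since $f$ is asymptotically orthogonal to this space, $\D(f)\to1$.
\end{remark}

\section{Crossing the Boundary: Spikes, Power Laws and the Laplace Kernel}

\paragraph{Impact of the kernel}
For a radial kernel, $c_2=4\Psi''(2)$ and $b=2\big(\Psi''(2)-\Psi'(2)^2/\Psi(2)\big)$. By the Cauchy--Schwarz inequality, $b=0$ exactly when $\pi$ is a point mass. So the Gaussian kernel is the only radial kernel to which Corollary~\ref{cor:iff} does not apply. The Laplace kernel $e^{-\|\x-\x'\|/w}$ has
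\[
\frac b{c_2}=\frac{w}{2(w+\sqrt2)} .
\]

\paragraph{Impact of alignment and spike magnitude}
Consider the data model of~\cite{demir}, rescaled to unit trace. Thus $\Sig=(\mathbf I+\theta\boldsymbol\gamma\boldsymbol\gamma^T)/(n+\theta)$, and the label direction has inner product $\alpha$ with the unit vector $\boldsymbol\gamma$. S.1 holds for all $\theta=o(n)$. We have $\alpha_1^2=(1+\theta)\alpha^2/(1+\theta\alpha^2)$, and both $\eta^2$ and $\underline\eta^{\,2}$ equal
\[
\alpha_1^2\cdot\frac{(1+\theta)^2}{(1+\theta)^2+n-1}+\cO(1/n).
\]
Hence, if $b>0$ and $\tilde\mu_2\ne0$, the ansatz fails if and only if, along a subsequence,
\[
\theta\gtrsim\sqrt n\qquad\text{and}\qquad\theta\alpha^2\gtrsim1 .
\]
For $\sqrt n\ll\theta\ll n$, the function $q_1$ is still asymptotically an eigenfunction, but its eigenvalue is $(c_2+b)v_1^2$. For a wide Laplace kernel this is almost $3/2$ times the predicted value.

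Whenever the ansatz holds, the learning curve is explicit. With $\tilde\mu_p=\E[\sigma_*(z)\mathrm{He}_p(z)]$,
\[
\|\hRs f\|^2=\sum_{i,j\ge0}\frac{\tilde\mu_{i+j}^2\,\alpha_1^{2i}(1-\alpha_1^2)^j}{i!\,j!}\Big(1+\frac{s\,c_{i+j}(1+\theta)^i}{(n+\theta)^{i+j}}\Big)^{-2}+o(1).
\]
For $m\asymp n$ and $\theta\asymp n^\beta$, order $i$ in the spike is learned when $\beta>1-1/i$, as found in~\cite{ba}. The formula also gives the error at the critical exponents and at partial alignment.

\paragraph{Impact of power-law decay}
Let $v_k\propto k^{-a}$ for $k\le n$, as in~\cite{wortsman,rizzi}. S.1 holds exactly when $a\le1$, and S.6 allows every $m$ polynomial in $n$ when $a<1$. In these ranges, Theorem~\ref{thm:hermite}(ii) and Corollary~\ref{cor:curve} justify the Hermite basis for dot-product kernels, as conjectured in~\cite{rizzi}. For the Laplace kernel, Corollary~\ref{cor:iff} shows that the ansatz holds for all multi-index targets if $a\le1/2$, and fails for some if $1/2<a\le1$.

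\section{Conclusion}

In high effective dimension, the Hermite eigenstructure ansatz is exact for multi-index targets, apart from one effect. An isolated principal component is visible in the norm of the input, and some kernels use this to learn its higher powers sooner. The effect matters only if the label is correlated with that component, and for generic kernels \eqref{eq:W} accounts for it. Our learning curves concern the expected error at a fixed positive ridge. We do not treat interpolation, bounded effective rank or non-Gaussian inputs. For an individual target, our criteria also leave open the case $\underline\eta\to0$, $\eta\not\to0$, which requires isolated components on widely separated scales.

\appendix

\section{Proof of Universality of the Learning Curve}
\label{app:curve}

Throughout the appendices we use the feature map
\[
\phi(\x)=\bigoplus_{\ell\ge0}A_\ell(\rho)\otimes\x^{\otimes\ell},\qquad\text{so that}\qquad K(\x,\x')=\langle\phi(\x),\phi(\x')\rangle,\qquad\langle r,\K r\rangle=\|\E[r\phi]\|^2 .
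\]
By Lemma~\ref{lem:gauss}, every fixed moment of $\|\phi\|$ is bounded, and $\Tr\K\to\sum_\ell c_\ell/\ell!$.

In Steps 1--4, $\kappa$ and $\Upsilon$ are defined by \eqref{eq:fixed} with the true eigenvalues $t_j$ of $\K$. Then $\kappa$ is the zero of
\begin{equation}
\label{eq:stable}
\kappa\longmapsto1-\frac\lambda\kappa-\sum_j\frac{t_j}{\kappa+mt_j},
\end{equation}
whose derivative is at least $\lambda/\kappa^2$. So $\kappa$ is unique and is stable under $o(1)$ perturbations of the equation. Also $\lambda\le\kappa\le\lambda+\Tr\K$ and $1-\Upsilon\ge\lambda/\kappa$. Replacing $m$ by $m-1$ changes the right side of \eqref{eq:curve} by $o(1)$. It therefore suffices to compute the error of the predictor trained without the first sample.

Put $\phi_i=\phi(\x_i)$, $\mathsf C=\E[\phi\phi^T]$, $\mathsf G=(\lambda+\sum_i\phi_i\phi_i^T)^{-1}$ and $\hat\w=\sum_ia_i\phi_i$. The operators $\mathsf C$ and $\K$ have the same nonzero eigenvalues. A subscript $\backslash i$ means that sample $i$ is left out. With $\kappa_i:=\lambda+\lambda\phi_i^T\mathsf G_{\backslash i}\phi_i$, which lies in $[\lambda,\lambda+\|\phi_i\|^2]$, the standard leave-one-out identities are
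\begin{equation}
\label{eq:loo}
\begin{aligned}
[(\mathbf K+\lambda\mathbf I)^{-1}]_{ii}&=1/\kappa_i,&\qquad\kappa_ia_i&=y_i-\hat f_{\backslash i}(\x_i),\\
\mathsf G\phi_i&=(\lambda/\kappa_i)\,\mathsf G_{\backslash i}\phi_i,&\hat\w-\hat\w_{\backslash i}&=\lambda a_i\mathsf G_{\backslash i}\phi_i .
\end{aligned}
\end{equation}

\paragraph{Step 1: concentration of $\kappa_1$}
By Dini's theorem, $\sum_\ell\rho^\ell\|A_\ell(\rho)\|^2$ converges uniformly on $[1/2,2]$. So $\phi$ is bounded and uniformly continuous on the shell $\{1/2\le\rho\le2\}$, with a modulus that does not depend on $n$. The same holds for $Q(\x)=\phi^T\mathsf B\phi$, uniformly over $\|\mathsf B\|\le1/\lambda$.

Let $\mu$ be a median of $Q$. The sets $\{Q\le\mu\}$ and $\{Q\ge\mu\}$ each meet the shell in probability at least $1/3$. The map $\z\mapsto\x$ is $\sqrt{v_1}$-Lipschitz. Gaussian isoperimetry therefore gives, for each fixed $\epsilon>0$,
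\[
\Prob(|Q-\mu|>\epsilon)\le Ce^{-c(\epsilon)/v_1}.
\]
Apply this conditionally with $\mathsf B=\mathsf G_{\backslash1,i}$, for $i\ne1$. The Sherman--Morrison formula gives $\kappa_1/\kappa_i=(1+Q(\x_1))/(1+Q(\x_i))$. Averaging over $i$, we find that $\kappa_1m^{-1}\Tr(\mathbf K+\lambda\mathbf I)^{-1}$ is within $2\epsilon$ of $1$, outside an event of probability $Cme^{-c(\epsilon)/v_1}$.

Resampling one point changes $\mathbf K$ by a matrix of rank at most two, and so changes $\Tr(\mathbf K+\lambda\mathbf I)^{-1}$ by at most $2/\lambda$. Put $\bar\kappa:=1/\E[1/\kappa_1]\in[\lambda,C]$. By McDiarmid's inequality and S.6, $\Prob(|\kappa_1-\bar\kappa|>\epsilon)$ decays faster than any power of $m$. Moreover $\E a_1^2=\E\|\mathbf a\|^2/m\le C$ and $\E a_1^4\le Cm^2$. H\"older's inequality yields
\begin{equation}
\label{eq:conc}
\E\big[(\kappa_1-\bar\kappa)^2(1+a_1^2)\big]\to0 .
\end{equation}

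\paragraph{Step 2: the value of $\bar\kappa$}
Let $\bar s=m/\bar\kappa$ and $\mathsf B=\mathsf C(I+\bar s\mathsf C)^{-1}$, so that $\|\mathsf B\|\le1/\bar s$. Inserting $I=\mathsf G(\lambda+\sum_i\phi_i\phi_i^T)$ and using \eqref{eq:loo},
\[
\Tr\mathsf B=\lambda\,\E\Tr(\mathsf B\mathsf G)+m\lambda\,\E\big[\kappa_1^{-1}\phi_1^T\mathsf B\mathsf G_{\backslash1}\phi_1\big].
\]
Replacing $\mathsf G$ by $\mathsf G_{\backslash1}$ in the first term costs at most $1/\bar s$. Replacing $\kappa_1$ by $\bar\kappa$ in the second costs $o(1)$, by \eqref{eq:conc}. Since $\mathsf B+\bar s\mathsf C\mathsf B=\mathsf C$, we obtain
\[
\Tr\mathsf B=\lambda\,\E\Tr(\mathsf C\mathsf G_{\backslash1})+o(1)=\E\kappa_1-\lambda+o(1)=\bar\kappa-\lambda+o(1).
\]
So $\bar\kappa$ is an approximate zero of \eqref{eq:stable}, and $\bar\kappa=\kappa+o(1)$.

\paragraph{Step 3: the optimal objective}
Let $r=\mathsf R_{\bar s}f$ and $\w_*=\bar s\,\E[r\phi]$. Then $\langle\w_*,\phi\rangle=f-r$ and $\|\w_*\|^2\le\bar s\|f\|^2$. Let $\bar f$ be the average of $\hat f_{\backslash1}$ over the training set. By \eqref{eq:loo} and \eqref{eq:conc},
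\[
\E\langle\w_*,\hat\w\rangle=m\,\E[a_1(f-r)(\x_1)]=\bar s\big(\langle f-r,f-\bar f\rangle+o(1)\big),\qquad\E\langle\w_*,\hat\w_{\backslash1}\rangle=\bar s\langle r,\bar f\rangle .
\]
These two numbers differ by at most $\|\w_*\|\,\E[|a_1|\|\phi_1\|]=\cO(\sqrt{\bar s})$. Dividing by $\bar s\to\infty$ gives $\langle f,f-\bar f\rangle=\langle f,r\rangle+o(1)$. In the same way, $\bar\kappa\,\E[a_1y_1]=\tau^2+\langle f,f-\bar f\rangle+o(1)$. Therefore
\[
\Phi(\lambda):=\frac1m\E\,\mathbf y^T(\mathbf K+\lambda\mathbf I)^{-1}\mathbf y=\bar\Phi(\lambda)+o(1),\qquad\bar\Phi(\lambda):=\frac{\tau^2}\kappa+\langle f,(\kappa+m\K)^{-1}f\rangle .
\]

\paragraph{Step 4: differentiation}
The last relation holds for each fixed $\lambda>0$. We have $d\kappa/d\lambda=1/(1-\Upsilon)$ and $|\partial_\kappa\Upsilon|\le2/\kappa$. So $\Phi''$ and $\bar\Phi''$ are uniformly bounded on compact subsets of $(0,\infty)$, and hence $\Phi'-\bar\Phi'\to0$. By \eqref{eq:loo} and \eqref{eq:conc},
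\[
\E\big(y_1-\hat f_{\backslash1}(\x_1)\big)^2=\kappa^2\,\E a_1^2+o(1)=-\kappa^2\Phi'(\lambda)+o(1)=\frac{\|\mathsf R_{m/\kappa}f\|^2+\tau^2}{1-\Upsilon}+o(1).
\]

\paragraph{Step 5: passing to the explicit eigenvalues}
Here we use Theorem~\ref{thm:hermite}(iii), whose proof does not depend on this appendix. The operators $\K$ and $\hK$ commute with each sign change $x_k\mapsto-x_k$. So they preserve each \emph{parity sector}, which is the closed span of the $h_\nu$ with a given value of $\nu$ modulo $2$.

Fix $D$, and let $\nu\in\{0,1\}^n$ with $|\nu|\le D$ and $\lambda_\nu>0$. Then $\|\mathsf R_{1/\lambda_\nu}h_\nu-h_\nu/2\|\le C\delta^{1/4}$. So $\K$ has an eigenvalue $(1+\cO(\delta^{1/4}))\lambda_\nu$ in the sector of $\nu$, and different such $\nu$ lie in different sectors.

These eigenvalues nearly exhaust both traces. Indeed, $\ell$ independent draws from the distribution $\bv$ are distinct with probability at least $1-\ell^2\delta^2$. So the $\lambda_\nu$ just considered sum to $\sum_{\ell\le D}c_\ell/\ell!-o(1)$. On the other hand, let $E_k$ be independent standard exponential variables. For $\ell\le L$,
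\[
\ell!\sum_{|\nu|=\ell}\bv^\nu=\E\Big(\sum_kv_kE_k\Big)^\ell\le\E\,e^{\ell\sum_kv_k(E_k-1)}\le e^{\ell^2\delta^2}.
\]
Hence $\Tr\hK\le\sum_\ell c_\ell/\ell!+o(1)$. As $D$ is arbitrary, the two eigenvalue sequences can be matched with $\ell^1$ distance $o(1)$. The summands in \eqref{eq:fixed} are Lipschitz in the eigenvalue, uniformly in $m$, and they vanish at zero. So the two definitions of $\kappa$ and $\Upsilon$ agree up to $o(1)$. Finally, $\|\mathsf R_s-\mathsf R_{s'}\|\le|\log(s/s')|$. \qed

\section{Gaussian Estimates}
\label{app:gauss}

We use hypercontractivity in the form $\|r\|_{L^p}\le C_{p,D}\|r\|$ for Gaussian polynomials $r$ of degree at most $D$. Let $\x'$ be an independent copy of $\x$, and let $\zeta=\x^T\x'/\sqrt{\rho\rho'}$.

\begin{lemma}
\label{lem:gauss}
Assume S.1 and fix an integer $p\ge1$. Then
\begin{enumerate}[label=(\alph*)]
\item $\|\rho-1\|_{L^p}+\|\x^T\x'\|_{L^p}\le C\delta$, $\ \E e^{p\rho}+\E\rho^{-p}\le C$, and $\Prob(\rho\notin[\frac34,\frac32])\le Ce^{-c/v_1}$;
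\item $\sum_{q\ge1}q^p\,\E|\zeta|^q\le C\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variables $\rho-1$ and $\x^T\x'$ are centered quadratic polynomials with variances $2\delta^2$ and $\delta^2$. We have $\E e^{p\rho}=\prod_k(1-2pv_k)^{-1/2}\le C$, and $\|\x\|$ is a $\sqrt{v_1}$-Lipschitz function of $\z$.

For negative moments, let $\mathbf g$ be a centered Gaussian vector whose covariance has trace at least $1/2$ and norm at most $v_0:=1/(8p)$. Concavity of the logarithm gives $\E e^{-t\|\mathbf g\|^2}\le(1+2tv_0)^{-2p}$. Integrating against $t^{p-1}dt$ gives $\E\|\mathbf g\|^{-2p}\le C$. This proves (a).

For (b), note that $\sum_{q\ge1}q^p|\zeta|^q\le C|\zeta|(1-\zeta^2)^{-p-1}$. Also $1-\zeta^2=\|\mathbf g\|^2/\rho'$, where $\mathbf g$ is the projection of $\x'$ orthogonal to $\x$. Given $\x$, the covariance of $\mathbf g$ has trace at least $1-v_1$ and norm at most $v_1$. Now apply H\"older's inequality.
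\end{proof}

Since $v_1\le\delta$, the bound $e^{-c/v_1}$ is smaller than any fixed power of $\delta$. Fix a smooth function $\chi=\chi(\rho)$ with values in $[0,1]$, equal to $1$ on $[\frac34,\frac32]$ and supported in $[\frac12,2]$. Then
\begin{equation}
\label{eq:cut}
\|\E[(1-\chi)r\phi]\|\le Ce^{-c/v_1}\|r\|\quad(r\in L^2),\qquad\|(1-\chi)r\|\le Ce^{-c/v_1}\|r\|\quad(\deg r\le D).
\end{equation}

\section{Cross-Covariance of Features and Hermite Polynomials}
\label{app:cross}

For a symmetric tensor $F$, let $\Tr F$ be the contraction of two of its indices, and let $F[T]$ be its contraction with a tensor $T$ of lower order. Any contraction of two tensors has norm at most the product of their norms. The Hermite tensors $\He_p(\z)$ satisfy
\begin{gather}
\E[\langle F,\He_p\rangle g]=\E\langle F,\nabla_\z^pg\rangle,\qquad\|\langle F,\He_p\rangle\|^2=p!\,\|F\|^2,\label{eq:ibp}\\
\langle F,\He_p(\z)\rangle=\sum_j\frac{(-1)^jp!}{2^jj!(p-2j)!}\langle\Tr^jF,\z^{\otimes(p-2j)}\rangle .\label{eq:wick}
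\end{gather}
The inverse of \eqref{eq:wick} has the same coefficients without the signs.

Write a polynomial of degree at most $D$ as $r=\sum_p\langle F_p,\He_p\rangle$, and put $P_p:=(\Sig^{1/2})^{\otimes p}F_p$. The tensor $P_p$ plays the part of the $p$-th power of the amplified correlation in~\cite{demir}. Define
\begin{equation}
\label{eq:main}
M_\ell(r):=\sum_{j\ge0}\frac{(\ell+2j)!}{j!}\,A_\ell^{(j)}(1)\otimes\Tr^jP_{\ell+2j}.
\end{equation}
This is the result of applying $\sum_p\langle P_p,\nabla_\bu^p\rangle$ to $A_\ell(1+\|\bu\|^2)\otimes\bu^{\otimes\ell}$ at $\bu=0$. Hence $\sum_\ell\|M_\ell(r)\|^2=\langle r,\mathsf Wr\rangle$. The terms with $j=0$ alone would give $\sum_pc_p\,p!\,\|P_p\|^2=\langle r,\hK r\rangle$.

\begin{lemma}
\label{lem:cross}
For every polynomial $r$ of degree at most $D$,
\[
\Big\|\E[\chi r\phi]-\bigoplus_\ell M_\ell(r)\Big\|\le C\sqrt\delta\sum_p\sum_{j\ge0}\|\Tr^jP_p\| .
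\]
For a dot-product kernel, the same holds without $\chi$ and with only the terms $j=0$ on the right.
\end{lemma}
\begin{proof}
Let $B_\ell=\chi A_\ell$. Expand $B_\ell(\rho+2\x^T\bu+\|\bu\|^2)\otimes(\x+\bu)^{\otimes\ell}$ in powers of $\bu$. For a symmetric tensor $P$ of order $p$, this gives
\begin{equation}
\label{eq:leibniz}
\langle P,\nabla_\x^p\rangle\big[B_\ell(\rho)\otimes\x^{\otimes\ell}\big]=\sum_{a+2j+i=p}\frac{2^ap!}{a!\,j!}\binom\ell iB_\ell^{(a+j)}(\rho)\otimes\mathrm{Sym}\big((\Tr^jP)[\x^{\otimes a}]\otimes\x^{\otimes(\ell-i)}\big).
\end{equation}
By \eqref{eq:ibp}, the $\ell$-th component of $\E[\chi r\phi]$ is the expectation of \eqref{eq:leibniz} with $P=P_p$, summed over $p$.

The terms with $a=0$ and $i=\ell$ have $\ell\le D$. They give $M_\ell(r)$ up to the allowed error, because $\|\E B_\ell^{(j)}(\rho)-A_\ell^{(j)}(1)\|\le C\,\E|\rho-1|\le C\delta$.

Every other term has $q:=a+\ell-i\ge1$ and $|q-\ell|\le D$. Its expectation is a symmetrized contraction of $\Tr^jP_p$ with $\E[B_\ell^{(a+j)}(\rho)\otimes\x^{\otimes q}]$, times a coefficient of size at most $C(1+\ell)^D$. By S.3,
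\[
\big\|\E[B_\ell^{(a+j)}(\rho)\otimes\x^{\otimes q}]\big\|^2=\E\big[\langle B_\ell^{(a+j)}(\rho),B_\ell^{(a+j)}(\rho')\rangle(\x^T\x')^q\big]\le C(1+\ell)^C\,\E|\zeta|^q .
\]
For each of the boundedly many choices of $(p,a,j,i)$, sum the squared norms over $\ell$ and apply Lemma~\ref{lem:gauss}(b).

For a dot-product kernel, take $B_\ell=A_\ell$. Only $a=j=0$ and $i=p$ occur. Since $c_\ell\le C^{\ell+1}$, the squared error for degree $p$ is at most
\[
\|P_p\|^2\sum_{\ell>p}\ell^{2p}\frac{c_\ell}{\ell!}\,\E|\x^T\x'|^{\ell-p}\le C\|P_p\|^2\,\E\big[|\x^T\x'|\,e^{C(\rho+\rho')}\big]\le C\delta\|P_p\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:tail}
Fix $p\ge1$. If $r\in L^2$ is orthogonal to all polynomials of degree less than $p$, then $\|\E[r\phi]\|\le C\delta^{p/2}\|r\|$.
\end{lemma}
\begin{proof}
By \eqref{eq:cut} we may insert $\chi$. Let $r_k$ be the Hermite component of $r$ of degree $k$, and put $F(\z)=\sum_{k\ge p}\frac{(k-p)!}{k!}\nabla_\z^pr_k$. Then $\E\|F\|^2\le\|r\|^2$, and $\E[rg]=\E\langle F,\nabla_\z^pg\rangle$ for smooth $g$ of compact support. So we may use \eqref{eq:leibniz} with the random tensor $P=(\Sig^{1/2})^{\otimes p}F(\z)$. It satisfies
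\[
\|\Tr^jP\|\le\delta^jv_1^{(p-2j)/2}\|F\|\le\delta^{p/2}\|F\| .
\]
Before symmetrization, each resulting term has the form $\E[\psi(\x)\otimes(\x/\|\x\|)^{\otimes(\ell-i)}]$, where $\|\psi\|\le C(1+\ell)^C\delta^{p/2}\|F\|$ pointwise. Its squared norm is
\[
\E\big[\langle\psi(\x),\psi(\x')\rangle\zeta^{\ell-i}\big]\le\E\|\psi\|^2\,\big(\E\zeta^{2(\ell-i)}\big)^{1/2}.
\]
By Lemma~\ref{lem:gauss}(b), the last factor decays faster than any fixed power of $\ell$. Summing over $\ell$ proves the claim.
\end{proof}

\section{Equivalence of Resolvents}
\label{app:hermite}

If $c_p=0$, then S.4 and the symmetry $\x\mapsto-\x$ show that $\E[h_\nu\phi]=0$ for $|\nu|=p$. Both $\K$ and $\hK$ vanish on these degrees, so we discard them. For the remaining degrees $p$, S.4 gives $c_{p-2j}>0$ for all $j\le p/2$. For a vector $\w$ in feature space, write $g_\w=\langle\w,\phi\rangle$.

\begin{lemma}
\label{lem:dual}
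Let $s>0$, and let $f=r+g$ with $\|f\|=1$ and $E:=\langle r,g\rangle\ge0$. Suppose that $\tilde r$ and $\w$ satisfy
\[
\|\tilde r-r\|\le\epsilon,\qquad\|g_\w-g\|\le\epsilon,\qquad s\|\E[\tilde r\phi]\|^2\le E+\epsilon,\qquad\|\w\|^2/s\le E+\epsilon .
\]
Then $\|\Rs f-r\|\le C\sqrt\epsilon$.
\end{lemma}
\begin{proof}
We have $\|r\|\le1$ and $E\le1$, and we may assume $\epsilon\le1$. Let $J(h)=2\langle h,f\rangle-\|h\|^2-s\|\E[h\phi]\|^2$. It is maximized at $\Rs f$, and $\max J-J(h)\ge\|h-\Rs f\|^2$. The hypotheses give $J(\tilde r)\ge\|r\|^2+E-C\epsilon$. For any $h$ we have $\langle h,f\rangle=\langle h,f-g_\w\rangle+\langle\E[h\phi],\w\rangle$, and so
\[
J(h)\le\|f-g_\w\|^2+\|\w\|^2/s\le\|r\|^2+E+C\epsilon .
\]
Hence $\|\tilde r-\Rs f\|^2\le C\epsilon$.
\end{proof}

\begin{lemma}
\label{lem:primal}
Let $g=\sum_{p\le D}\langle G_p,\He_p\rangle$, where $G_p=0$ whenever $c_p=0$. There is a vector $\w$, whose $\ell$-th component is $A_\ell(1)$ tensored with a tensor of order $\ell$, such that
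\[
\|\w\|^2\le(1+C\delta)\langle g,\hK^{-1}g\rangle,\qquad\|g_\w-g\|\le C\delta\sum_p\sum_{j\ge0}\|\Tr^jG_p\| .
\]
\end{lemma}
\begin{proof}
Put $V_p=(\Sig^{-1/2})^{\otimes p}G_p$, so that $\langle g,\hK^{-1}g\rangle=\sum_pp!\,\|V_p\|^2/c_p$. By \eqref{eq:wick}, $g=\sum_\ell\langle T_\ell,\x^{\otimes\ell}\rangle$, where $T_\ell-V_\ell$ is a fixed linear combination of the tensors $V_{\ell+2j}[\Sig^{\otimes j}]$ with $j\ge1$. So $\|T_\ell-V_\ell\|\le C\delta\sum_p\|V_p\|$. Take
\[
\w=\bigoplus_\ell\frac{A_\ell(1)\otimes T_\ell}{\|A_\ell(1)\|^2}.
\]
Its squared norm is $\sum_\ell\ell!\,\|T_\ell\|^2/c_\ell$, which gives the first bound.

Next, $g_\w=\sum_\ell\psi_\ell(\rho)\langle T_\ell,\x^{\otimes\ell}\rangle$, where $\psi_\ell(\rho)=\langle A_\ell(1),A_\ell(\rho)\rangle/\|A_\ell(1)\|^2$. The function $\psi_\ell$ is smooth, equals $1$ at $\rho=1$, and is bounded by $C\rho^{-\ell/2}e^{C\rho}$. So $\|\psi_\ell-1\|_{L^4}\le C\delta$ by Lemma~\ref{lem:gauss}(a). By \eqref{eq:wick}, its inverse and hypercontractivity, $\|\langle T_\ell,\x^{\otimes\ell}\rangle\|_{L^4}\le C\sum_{p,j}\|\Tr^jG_p\|$. H\"older's inequality gives the second bound.
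\end{proof}

\paragraph{Proof of Theorem~\ref{thm:hermite}(i)}
Split $r\in L^2$ at Hermite degree $D$. On the low part use the dot-product case of Lemma~\ref{lem:cross}, where $\sum_p\|P_p\|\le C\|\hK^{1/2}r\|$. On the high part use Lemma~\ref{lem:tail}, together with $\lambda_\nu\le C\delta^{D+1}$ for $|\nu|>D$. This gives
\begin{equation}
\label{eq:relative}
\big|\,\|\K^{1/2}r\|-\|\hK^{1/2}r\|\,\big|\le C\sqrt\delta\,\|\hK^{1/2}r\|+C\delta^{(D+1)/2}\|r\| .
\end{equation}
Multiply by $\sqrt s\le\delta^{-D/2}$. It follows that the norms $\langle r,(I+s\K)r\rangle^{1/2}$ and $\langle r,(I+s\hK)r\rangle^{1/2}$ have ratio $1+\cO(\sqrt\delta)$. \qed

\paragraph{Single modes in (ii) and (iii)}
Let $|\nu|=p\le D$, and write $h_\nu=\langle F,\He_p\rangle$ and $P=(\Sig^{1/2})^{\otimes p}F$. Then $\lambda_\nu=c_p\,p!\,\|P\|^2$. Both tensors involve at most $D$ coordinates, so $\|\Tr^jF\|\le C$ and $\|\Tr^jP\|\le C\|P\|$. Suppose that we have a polynomial $h$ of degree at most $D$ with
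\begin{equation}
\label{eq:test}
\|h-h_\nu\|\le\epsilon,\qquad\|\E[\chi h\phi]\|^2\le(1+\epsilon)\lambda_\nu .
\end{equation}
Apply Lemma~\ref{lem:dual} with $f=h_\nu$, $r=h_\nu/(1+s\lambda_\nu)$, $\tilde r=\chi h/(1+s\lambda_\nu)$, and the vector $\w$ that Lemma~\ref{lem:primal} assigns to $g=f-r$. Here $E=s\langle r,\hK r\rangle=\langle g,\hK^{-1}g\rangle/s$. Using \eqref{eq:cut}, we get $\D(h_\nu)\le C\sqrt{\epsilon+\delta}$. It remains to construct $h$.

\emph{Separable kernels.} Take $h=\sum_{i\ge0}\beta_i\langle F[\Sig^{\otimes i}],\He_{p-2i}\rangle$ with $\beta_0=1$. Its tensors are $P_{p-2i}=\beta_i\Tr^iP$. By \eqref{eq:main},
\[
M_{p-2i}(h)=\Big(\sum_{j=0}^i\frac{(p-2i+2j)!}{j!}A_{p-2i}^{(j)}(1)\,\beta_{i-j}\Big)\Tr^iP .
\]
The bracket is a scalar, and $A_{p-2i}(1)\ne0$. So we can choose $\beta_1,\beta_2,\dots$ in turn, depending only on $K$ and $p$, to make it vanish for all $i\ge1$. Then $\|h-h_\nu\|\le C\delta$, and only $M_p(h)$ remains, with $\|M_p(h)\|^2=\lambda_\nu$. Lemma~\ref{lem:cross} gives \eqref{eq:test} with $\epsilon=C\sqrt\delta$.

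\emph{General kernels.} If all $\nu_k\le1$, then $\Tr P=0$, and $h=h_\nu$ works with $\epsilon=C\sqrt\delta$. Otherwise let $k$ be the smallest index with $\nu_k\ge2$. We may assume $N_k\ge2D$, since $\D(h_\nu)\le1$. Put $w_i=0$ if $\nu_i>0$, and $w_i=\min\{1,v_i^2/v_k^2\}/N$ otherwise. Here $N\ge N_k/2$ is chosen so that $\sum_iw_i=1$. Then
\begin{equation}
\label{eq:weights}
\sum_iw_i^2\le\frac1N,\qquad\sum_iw_i^2\frac{v_k^2}{v_i^2}\le\frac1N .
\end{equation}
Identify a symmetric tensor $P$ with the polynomial $P(\bu)=\langle P,\bu^{\otimes p}\rangle$. The norm is then submultiplicative, $\Tr$ is a constant multiple of the Laplacian $\Delta$, and $F(\bu)=P(\Sig^{-1/2}\bu)$. Let $W_a(\bu)=\sum_iw_i^au_i^2$, and define
\[
\tilde P=\sum_{j\ge0}\frac{(-1)^j}{2^jj!}W_1^j\,\Delta^jP,\qquad\tilde F(\bu)=\tilde P(\Sig^{-1/2}\bu),\qquad h=\langle\tilde F,\He_p\rangle .
\]
The first bound in \eqref{eq:weights} gives $\|\tilde P-P\|\le CN^{-1/2}\|P\|$. Only coordinates of variance at most $v_k$ are repeated in $\nu$. So $(\Delta^jP)(\Sig^{-1/2}\bu)=(\sum_iv_i\partial_i^2)^jF(\bu)$ has norm at most $Cv_k^j$. The second bound in \eqref{eq:weights} then gives $\|\tilde F-F\|\le CN^{-1/2}$.

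The polynomials $W_1$ and $P$ involve disjoint variables, and $\Delta W_1^j=2jW_1^{j-1}+4j(j-1)W_1^{j-2}W_2$. In $\Delta\tilde P$ the terms without $W_2$ telescope, which leaves
\[
\Delta\tilde P=W_2\sum_{j\ge2}\frac{(-1)^j\,4j(j-1)}{2^jj!}W_1^{j-2}\Delta^jP .
\]
Now $\Delta W_a=2\sum_iw_i^a$ and $\nabla W_a\cdot\nabla W_{a'}=4W_{a+a'}$. So for $j\ge1$, every term of $\Delta^j\tilde P$ contains a factor $W_a$ or $\sum_iw_i^a$ with $a\ge2$. Each of these has norm at most $1/N$. Hence $\|\Tr^j\tilde P\|\le C\|P\|/N$ for $j\ge1$. Lemma~\ref{lem:cross} gives \eqref{eq:test} with $\epsilon=C(\sqrt\delta+N_k^{-1/2})$. \qed

\paragraph{Multi-index targets in (ii) and (iii)}
Since $\D$ is a seminorm bounded by the $L^2$ norm, we may assume that $\sigma_*$ is a polynomial, of degree $D$ say. Fix $\epsilon>0$ and let $H=\{k:\alpha_k>\epsilon\}$. Since $\sum_k\alpha_k^2=R$, we have $|H|\le R/\epsilon^2$. The modes of $f$ that have $\nu_k\ge2$ for some $k\notin H$ have total squared norm at most
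\[
\sum_{k\notin H}\|\partial_{z_k}^2f\|^2\le C\sum_{k\notin H}\alpha_k^4\le C\epsilon^2 .
\]
Let $f_0$ be the sum of the other modes. Each parity sector contains at most $(D+1)^{|H|}$ of them. The sectors are orthogonal and invariant under $\Rs-\hRs$. So the Cauchy--Schwarz inequality within each sector gives
\[
\D(f_0)^2\le(D+1)^{|H|}\,\|f_0\|^2\max_\nu\D(h_\nu)^2,
\]
where the maximum is over the modes of $f_0$. For a separable kernel this maximum tends to zero. For a general kernel it does so if $\eta\to0$, because $N_k\ge\epsilon^2/\eta^2$ for $k\in H$. Thus $\limsup\D(f)\le C\epsilon$ for every $\epsilon>0$. \qed

\section{Proof of the Corrected Ansatz}
\label{app:radial}

\paragraph{Proof of Theorem~\ref{thm:radial}(i)}
For each $\ell\le D$, the Gram matrix of the vectors $A_\ell^{(j)}(1)$, $j\le D$, is fixed and positive definite. So for every $r$ of degree at most $D$,
\[
\sum_{p,j}\|\Tr^jP_p\|^2\le C\sum_\ell\|M_\ell(r)\|^2=C\langle r,\mathsf Wr\rangle .
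\]
Lemmas~\ref{lem:cross} and~\ref{lem:tail} and \eqref{eq:cut} now give \eqref{eq:relative} with $\mathsf W$ in place of $\hK$. The conclusion follows as it did there. \qed

\paragraph{Proof of (ii)}
Since $b>0$, the map $A_0$ is not constant, so $c_0,c_2>0$ by S.4. Let $\|f\|=1$, let $r=(I+s\mathsf M)^{-1}f=\sum_kr_kq_k$ have coefficient vector $\br$, and let $g=f-r=s\mathsf Mr$. We check the hypotheses of Lemma~\ref{lem:dual} with $\epsilon=C\sqrt\delta$. Here
\[
E=s\,c_2\sum_kv_k^2r_k^2+s\,b\,(\bv^T\br)^2\le1 .
\]

Take $\tilde r=\chi\cdot(r+r_0)$ for a constant $r_0$. Then $P_2=\diag(v_kr_k)/\sqrt2$ and $P_0=r_0$, so
\[
\|M_2\|^2=c_2\sum_kv_k^2r_k^2,\qquad M_0=r_0A_0(1)+\sqrt2\,(\bv^T\br)A_0'(1).
\]
Choose $r_0$ so that $M_0=\sqrt2\,(\bv^T\br)A_\perp$. Then $|r_0|\le C|\bv^T\br|\le C\delta$ and $s(\|M_0\|^2+\|M_2\|^2)=E$. Each of $|P_0|$, $\|P_2\|$ and $|\Tr P_2|$ is at most $C\sqrt{E/s}$. Lemma~\ref{lem:cross} gives $s\|\E[\tilde r\phi]\|^2\le E+C\sqrt\delta$.

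Next write $g=g_1+t(\rho-1)$, where $g_1=s\,c_2\sum_kv_k^2r_kq_k$ and $t=s\,b\,\bv^T\br/\sqrt2$. We have $|t|\le C\sqrt s$. By the Cauchy--Schwarz inequality, the tensor $G_2$ of $g_1$ satisfies $\|G_2\|+|\Tr G_2|\le C\delta\sqrt s$. Lemma~\ref{lem:primal} gives $\w_1$ with
\[
\|\w_1\|^2\le(1+C\delta)\,s^2c_2\sum_kv_k^2r_k^2,\qquad\|g_{\w_1}-g_1\|\le C\delta^2\sqrt s .
\]
Let $\w_2=tA_\perp/\|A_\perp\|^2$, placed in the component $\ell=0$. It is orthogonal to $\w_1$, and $\|\w_2\|^2=s^2b\,(\bv^T\br)^2$. The function $\langle A_\perp,A_0(\rho)\rangle/\|A_\perp\|^2$ has value $0$ and slope $1$ at $\rho=1$. So Lemma~\ref{lem:gauss}(a) gives $\|g_{\w_2}-t(\rho-1)\|\le C\delta^2\sqrt s$. Since $s\le\delta^{-3}$, the vector $\w=\w_1+\w_2$ meets the remaining hypotheses. \qed

\paragraph{Proof of (iii)}
Take $s=\delta^{-2}$, and put $\Lambda_i=(1+sc_2v_i^2)^{-1}\in[(1+c_2)^{-1},1]$. We have $\langle f,q_i\rangle=\tilde\mu_2\alpha_i^2/\sqrt2$. By (ii) applied to $q_k$, and by the Sherman--Morrison formula,
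\[
\langle q_k,(\hRs-\Rs)f\rangle=\frac{s\,b\,\Lambda_kv_k}{1+s\,b\sum_i\Lambda_iv_i^2}\cdot\frac{\tilde\mu_2}{\sqrt2}\sum_i\Lambda_iv_i\alpha_i^2+o(1),
\]
uniformly in $k$. The denominator is at most $1+b$, and all terms of the last sum are nonnegative. Keeping only $i=k$ gives
\[
\D(f)\ge\frac{b\,|\tilde\mu_2|}{\sqrt2\,(1+b)(1+c_2)^2}\Big(\frac{\alpha_kv_k}\delta\Big)^2-o(1).
\]
Maximizing over $k$ completes the proof. \qed

\end{document}
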